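# Gradient Feedback Suffices for Optimal Dynamic Regret with Indicator Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization against an oblivious adversary when every change of decision has a fixed price and the learner sees only *one subgradient, at the point it played*. Earlier methods with $\sqrt T$ regret under such costs evaluate past losses at unplayed points. With gradient feedback, the best known rate was $T^{2/3}$, as for bandits, even against a fixed comparator. We show that gradient feedback is as good as full information, up to factors polynomial in the dimension $d$ and in $\log T$. For arbitrary Lipschitz convex losses and any budget $S$, our algorithm never switches more than $S$ times and has expected regret $\tilde O(d^6(1+P_T)T/S+S)$ against every comparator of path length $P_T$. Tuning $S$ bounds regret plus switching cost by $\tilde O(d^3\sqrt{T(1+P_T)})$, which is optimal in $T$ and $P_T$. This algorithm takes time exponential in $d$. For fixed comparators we also give a polynomial-time algorithm, with $O(d^2)$ memory and total cost $\tilde O(d^2\sqrt T)$.

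## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set, pays $f_t(x_t)$, and is compared with a sequence $u_1,\dots,u_T$. If this sequence has path length $P_T$, the best possible regret is of order $\sqrt{T(1+P_T)}$. One subgradient per round, taken at $x_t$, is enough to attain it [2, 3].

Suppose now that each change of decision costs $\lambda$, whatever its size. The effect of this *indicator switching cost* depends on the feedback. With finitely many actions, it leaves the $\sqrt T$ rate intact under full information [4, 5] and raises it to $T^{2/3}$ under bandit feedback [6]. In OCO, the $\sqrt T$ rate against a fixed comparator survives when the whole function $f_t$ is revealed [7–10]. In that model, and for smooth losses, Mhaisen and Iosifidis [1] obtained the path-length bound $\tilde O(T^{2/3}(1+P_T)^{1/3})$. They asked whether $\tilde O(\sqrt{T(1+P_T)})$ is possible.

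These OCO methods store the losses, derive from them a slowly changing distribution that does not depend on the played points, and couple consecutive samples. This breaks down under the usual feedback of OCO. A learner that switches $S$ times sees gradients at only $S+1$ points. Its linearized losses depend on its own random actions, like the losses of an adaptive adversary, against which the optimal regret is $\Theta(T/\sqrt S)$ [11]. To our knowledge, the resulting total cost of $T^{2/3}$ was the best known for gradient feedback, even with a fixed comparator.

This leaves a basic question: *when switches are charged, does gradient feedback behave like full information or like bandit feedback?* We prove that it behaves like full information, for both fixed and moving comparators.

### 1.1 Contributions

We work under the following assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and Euclidean diameter $D$.

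**Assumption 2.** Before play, the adversary fixes convex functions $f_t:\mathcal X\to\mathbb R$ and measurable subgradient selections $\nabla f_t$ with $\|\nabla f_t\|\le G$. Smoothness is not required.

**Assumption 3.** After playing $x_t\in\mathcal X$, the learner observes $\nabla f_t(x_t)$ and nothing else.

For a comparator sequence in $\mathcal X$ that does not depend on the learner's coins, define
$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad
\mathcal R^{\mathbf 1}_T=\mathcal R_T+\lambda\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\},\qquad
P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$
In the following summary, $G$, $D$ and $\lambda$ are constants.

**Optimal regret on a switching budget.** For every $2\le S\le T$, there is an algorithm that makes at most $S$ switches on every run and satisfies
$$
\mathbb E\,\mathcal R_T=\tilde O\big(d^6(1+P_T)T/S+S\big)
$$
for every comparator, without knowing $P_T$ (Theorem 7). In fixed dimension, the resulting trade-off cannot be improved beyond logarithms, even with full information (Proposition 9).

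**Optimal dynamic regret with switching costs.** Given a bound $P\ge P_T$, tuning the budget yields
$$
\mathbb E\,\mathcal R^{\mathbf 1}_T=\tilde O\big(d^3\sqrt{T(1+P)}\big)
$$
(Corollary 8). This is the rate asked for in [1], with much weaker feedback and without smoothness.

**An efficient first-order lazy algorithm.** Against a fixed comparator, a preconditioned gradient method attains $\mathbb E\,\mathcal R_T^{\mathbf 1}=\tilde O(d^2\sqrt T)$ in polynomial time, storing $O(d^2)$ numbers (Theorem 10).

**Limitations.** The dynamic algorithm keeps $(2dT)^{O(d)}$ weights. Corollary 8 needs a bound on $P_T$, which we can dispense with only when more feedback is available. We have not optimized the powers of $d$ or the constants. Some power of $d$ is necessary: on a constant loss sequence, $S$ switches buy $S+1$ oracle queries, so the regret is $\Omega(T/\sqrt S)$ when $d\gtrsim S$ [22].

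### 1.2 Overview of the approach

Time is divided into blocks of $B$ rounds. An outer learner chooses an ellipsoid for each block, and a block routine plays inside it.

**Block layer.** Updating once per block multiplies the usual second-order term of the regret by $B$, which is the origin of $T^{2/3}$. We cancel this term. A single gradient step, taken at a uniformly random time in the block, gains in expectation a multiple of the *square* of the block's average gradient. Its price is a curvature term, because the played points are spread over the ellipsoid.

**Outer layer.** The outer learner must win the curvature term back. A linearization of a convex function remains a lower bound in expectation if it is multiplied by a nonnegative weight of mean one. When the weight is tilted toward the comparator, this lower bound registers curvature.

For moving comparators, we feed tilted linearizations to exponential weights on a tree of cells, with larger learning rates on smaller cells. The difficulty is to keep noise from wide directions of the ellipsoid out of the small cells. We do so by building the tilt from martingale differences along the tree and by using the symmetry of the curvature matrix. For fixed comparators, a single ellipsoid replaces the tree.

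## 2 The block routine

**Setup.** Algorithms and proofs are written for $G=D=1$; the general statements follow by scaling. Fix an integer $B\in[1,T]$ and split time into $N=\lceil T/B\rceil$ blocks. Pad the last block with zero losses and a constant comparator. For a block $I$, put $F=B^{-1}\sum_{t\in I}f_t$ and $\nabla F=B^{-1}\sum_{t\in I}\nabla f_t$.

Let $\mathbb B$ be the unit ball and $\epsilon=1/(d+1)$. The routine receives a center $m$ and an invertible matrix $C$ with $m+C\mathbb B\subseteq\mathcal X$, so that $\|C\|\le1/2$. Write $|C|=(CC^\top)^{1/2}$ and $\|v\|_{|C|}^2=v^\top|C|v$. Note that $|C|\mathbb B=C\mathbb B$.

> **Algorithm 1: Block$(m,C)$.** Choose one of two modes by a fair coin.
>
> - **Explore.** Draw $z$ uniformly from $\mathbb B$ and play $m+Cz$ throughout the block. Return $z$ and the average observed gradient $\theta=\nabla F(m+Cz)$.
> - **Exploit.** Draw a round $\tau$ uniformly from the block. Play $m$ through round $\tau$, and play $m-\epsilon|C|\nabla f_\tau(m)$ afterwards. Return nothing.

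Any sequence of $N$ calls makes fewer than $2N$ switches.

**Guarantees.** With $z$ and $\theta$ as in the explore mode, define the *curvature* and the *second moment* of the block:
$$
\kappa=\mathbb E_z\langle\theta,Cz\rangle,\qquad \nu=\mathbb E_z\|\theta\|_{|C|}^2 .
$$
Let $\ell$ denote the expectation of $B^{-1}\sum_{t\in I}f_t(x_t)$ over all coins of the routine.

**Lemma 1 (Block loss).** $\displaystyle \ell\le F(m)+3\kappa-\frac{\nu}{16d}+\frac1{16B}.$

**Lemma 2 (Tilted linearization).** The matrix $M=\mathbb E_z[C^\top\theta z^\top]$ is symmetric and positive semidefinite, with trace $\kappa$. Moreover, for every $u\in\mathcal X$ and $q\in\mathbb B$,
$$
\mathbb E_z\big[(1+\langle q,z\rangle)\langle\theta,u-m\rangle\big]\le F(u)-F(m)+2\kappa .
$$

An outer learner therefore has to gain $5\kappa$ per exploration, while paying at most $\nu/(16d)$ in second-order terms.

## 3 Multiscale learning framework

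The parameters in this section are
$$
J=\lceil\log_2(2dN)\rceil,\qquad \rho_j=\sqrt d\,2^{-j},\qquad s=\frac1{50dJ^2},\qquad \eta=\frac{s}{864\,d^3J}.
$$

**A random tree of cells.** Draw $\omega$ uniformly from $[0,1)^d$, once. The root, at level $0$, is $\mathcal X$. For $1\le j\le J$, the level-$j$ cells are the nonempty intersections of $\mathcal X$ with the half-open cubes of the grid $\omega+2^{-j}\mathbb Z^d$. Each level-$j$ cell is convex, has diameter at most $\rho_j$, and has at most $3^d$ children.

Choose one point in each level-$J$ cell and call these points *leaves*. Write $c_j(w)$ for the level-$j$ cell containing $w$. We assume that the leaves affinely span $\mathbb R^d$. Otherwise, we choose the ellipsoids and run Algorithm 1 in their affine hull, with projected gradients; lowering the dimension preserves every estimate below.

**Weights.** The learner keeps a positive probability vector $\pi$ on the children of each cell. Descending from the root according to $\pi$ gives a distribution $\mu$ on the leaves.

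Given a function $h$ on the leaves, set $H(c_J(w))=h(w)$. For a cell $c$ at level $j<J$ with children $c'$, define recursively
$$
H(c)=-\frac{\rho_j}{\eta}\log\sum_{c'}\pi(c')e^{-\eta H(c')/\rho_j},\qquad
\pi^h(c')=\pi(c')\,e^{\eta(H(c)-H(c'))/\rho_j}.
$$
Let $\mathcal L(h)=H(\mathcal X)$. The weights start uniform. After block $n$, they receive a function $h_n$ and undergo, at every cell, the fixed-share update
$$
\pi_{n+1}=\tfrac{N}{N+1}\,\pi_n^{h_n}+\tfrac1{N+1}\,\mathrm{uniform}. \tag{1}
$$

**Lemma 3 (Tracking).** Let $\bar u_1,\dots,\bar u_N\in\mathcal X$ be a fixed sequence of path length at most $P$. Let $w_n$ be the leaf in the level-$J$ cell of $\bar u_n$, and put $K=\log(3^d(N+1))$. For arbitrary, possibly random, functions $h_n$,
$$
\mathbb E\sum_{n=1}^N\big(\mathcal L_n(h_n)-h_n(w_n)\big)\le\frac{4dJK}{\eta}(1+P).
$$

Call a function on the leaves *$a$-regular* if, for every $j$, its oscillation on each level-$j$ cell is at most $a\rho_j$.

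**Lemma 4 (Stability).** The gap $\Gamma(h)=\mathbb E_\mu h-\mathcal L(h)$ is convex in $h$. If $h$ is $a$-regular and $\eta aJ\le1$, then $\Gamma(h)\le2\eta aJ\,\mathbb E_\mu|h|$.

**The ellipsoid.** Let $w\sim\mu$ and $m=\mathbb E_\mu w$. The symmetric convex body
$$
Z=\{\mathbb E_\mu[\chi(w)(w-m)]:|\chi|\le1\}
$$
has support function $v\mapsto\mathbb E_\mu|\langle v,w-m\rangle|$. By John's theorem for symmetric bodies, there is a symmetric positive definite $A$ with $A\mathbb B\subseteq Z\subseteq\sqrt d\,A\mathbb B$. The normalized position $y(w)=A^{-1}(w-m)$ therefore satisfies
$$
\|v\|\le\mathbb E_\mu|\langle v,y\rangle|\le\sqrt d\,\|v\|\qquad\text{for all }v. \tag{2}
$$
Every point of $m+Z/2$ has the form $\mathbb E_\mu[(1+\frac12(\chi-\mathbb E_\mu\chi))w]$, which is a convex combination of leaves. Hence $C=sA$ is a valid input to Algorithm 1.

We use orthonormal coordinates in which $A=\mathrm{diag}(\delta_1,\dots,\delta_d)$ with $\delta_1\ge\dots\ge\delta_d$. Subscripts on vectors now denote coordinates, and superscripts denote levels.

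**The tilt.** Let $y^j=\mathbb E_\mu[y\mid c_j(w)]$. This is a martingale with $y^0=0$ and $y^J=y$. Define
$$
\Delta^j=y^j-y^{j-1},\qquad \sigma^j=1+\|y^j\|+\|y^{j-1}\|,
$$
$$
q^j=\frac{\Delta^j}{\sigma^j}-\mathbb E_\mu\Big[\frac{\Delta^j}{\sigma^j}\,\Big|\,c_{j-1}(w)\Big],\qquad q=\frac1{2J}\sum_{j=1}^Jq^j .
$$

**Lemma 5 (Properties of the tilt).** We have $\|q\|\le1$. In addition:

(a) The matrix $\mathbb E_\mu[qy^\top]$ is symmetric, and $\mathbb E_\mu[qy^\top]\succeq5sI$.

(b) For all $i,k$, the function $\min\{\delta_i,\delta_k\}\,q_iy_k$ is $4$-regular.

**The surrogate loss.** After an exploration returns $(z,\theta)$, let $\widehat M$ be the symmetric matrix with
$$
\widehat M_{ik}=\widehat M_{ki}=\delta_k\theta_kz_i\qquad(i\le k).
$$
Since $M$ is symmetric, $\mathbb E_z\widehat M=M/s$. Of the two natural estimates of an off-diagonal entry, we have taken the one that carries the *smaller* width. The surrogate is
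$$
h(w)=\langle\theta,w-m\rangle+q(w)^\top\widehat M\,y(w). \tag{3}
$$

**Lemma 6 (Surrogate).** The function (3) satisfies:

(a) $\mathbb E_zh(w)\le F(w)-F(m)+2\kappa$ for every leaf $w$.

(b) $\mathbb E_z\mathcal L(h)\ge5\kappa-\nu/(16d)$.

> **Algorithm 2: Multiscale learner.** Draw the tree. For $n=1,\dots,N$:
>
> 1. Compute $m$, $A$ and $q$ from $\pi_n$, and run Block$(m,sA)$.
> 2. If the block explored, define $h_n$ by (3). Otherwise set $h_n=0$.
> 3. Update the weights by (1).

## 4 Regret guarantees

### 4.1 Path-varying comparators

**Theorem 7 (Dynamic regret on a budget).** There is a universal constant $c_0$ such that the following holds with $\Lambda=c_0d^6\log^5(2dT)$. For every integer $B\in[1,T]$, Algorithm 2 makes fewer than $2\lceil T/B\rceil$ switches, and for every comparator sequence
$$
\mathbb E\,\mathcal R_T\le\Lambda\,G(D+P_T)\,B+GD\lceil T/B\rceil .
$$
In particular, for an integer $2\le S\le T$, the choice $B=\lceil T/\lfloor S/2\rfloor\rceil$ gives at most $S$ switches and
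$$
\mathbb E\,\mathcal R_T\le4\Lambda\,G(D+P_T)\,\frac TS+GDS .
$$

*Proof.* Let $\bar u_n$ be the comparator in the first round of block $n$, and let $w_n$ be its leaf. Write $\mathbb E_n$ for expectation given the tree and the earlier blocks. A block explores with probability $1/2$, and $\mathcal L_n(0)=0$. Lemma 6 and then Lemma 1 give
$$
2\,\mathbb E_n\big[\mathcal L_n(h_n)-h_n(w_n)\big]
\ge F_n(m_n)+3\kappa_n-\frac{\nu_n}{16d}-F_n(w_n)
\ge \ell_n-F_n(w_n)-\frac1{16B}.
$$
The sequence $\bar u_n$ has path length at most $P_T$, so Lemma 3 yields
$$
B\sum_n\mathbb E\big[\ell_n-F_n(w_n)\big]\le\frac{8dJK}{\eta}B(1+P_T)+\frac N{16}.
$$
Replacing $w_n$ by $\bar u_n$ costs at most $BN\rho_J\le B$ in total. Replacing $\bar u_n$ by $u_t$ costs at most $B$ times the path length inside block $n$, hence at most $BP_T$ in total. Finally, $8dJK/\eta=O(d^5J^4(d+J))$. For the last claim, the stated $B$ satisfies $N\le S/2$ and $B\le 4T/S$. ∎

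**Corollary 8 (Indicator switching costs).** Given $P\ge0$, a learner with gradient feedback can guarantee, for every comparator with $P_T\le P$,
$$
\mathbb E\,\mathcal R_T^{\mathbf 1}\le6\sqrt{\Lambda\,G(\lambda+GD)(D+P)\,T}.
$$

*Proof.* Put $B^*=\sqrt{(\lambda+GD)T/(\Lambda G(D+P))}$. If $1\le B^*\le T$, apply Theorem 7 with $B=\lceil B^*\rceil$, using $B\le2B^*$ and $N\le2T/B^*$. Otherwise the claimed bound exceeds $GDT$, and playing one fixed point suffices. ∎

If $f_t$ is revealed, as in [1], then $P$ need not be known. Simulate Algorithm 2 for every dyadic $B$ and add a constant strategy. Charge each of these $k=O(\log T)$ experts its loss plus its own switching cost. Conditionally on the simulations, the charges are oblivious and differ by at most $\lambda+GD$ in each round. For losses in $[0,1]$, the Shrinking Dartboard algorithm [5] has $O(\sqrt{T\log k})$ expected regret and expected changes of expert. It therefore attains Corollary 8 for all $P$ at once, up to a constant factor and an additive $O((\lambda+GD)\sqrt{T\log k})$.

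The next bound holds even for a learner that knows the losses in advance.

**Proposition 9 (Lower bound).** Let $\mathcal X=[0,1]$, $G=1$, $1\le P\le T/2$ and $1\le S\le T/8$. There are losses and a comparator with $P_T\le P$ on which every learner with at most $S$ expected switches has
$$
\mathbb E\,\mathcal R_T\ge\tfrac1{80}\min\{T,\ PT/(16S)\}.
$$

With unlimited switches, the minimax regret is $\Omega(\sqrt{T(1+P)})$ [3]. Thus, in fixed dimension and for $1\le P\le T/2$ and $2\le S\le T$, the minimax regret with $S$ switches is
$$
\tilde\Theta\big(\min\{T,\ \sqrt{PT}+PT/S\}\big)
$$
under both gradient feedback and full information.

### 4.2 Static comparators in polynomial time

Suppose we are given a point $x_0\in\mathcal X$, a separation oracle for $\mathcal X$, and a number $r$ such that $\mathcal X$ contains some ball of radius $r$. In this subsection and Appendix D, the parameters are
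$$
\gamma=\frac1{d\log(3(N+4)/r)},\qquad s=\frac{\gamma}{10^5\sqrt d},\qquad \eta=\frac{s^2}{10^5d}.
$$
The state consists of a center $m$, an invertible matrix $A$ and a vector $p$.

> **Algorithm 3: Static learner.** Start from $(m,A,p)=(x_0,I,0)$.
>
> **Update$(a,z)$** performs, in this order,
> $$A\leftarrow A\big((1-200\|a\|^2)I+\tfrac12za^\top\big)^{-1},\qquad m\leftarrow m-24Aa,\qquad p\leftarrow p+a .$$
> If now $\|p\|>1/2$, it resets the state to $(x_0,I,0)$.
>
> For each block:
>
> 1. **Cuts.** While one of the $2d$ points $x=m\pm s\sqrt d\,Ae_i$ lies outside $\mathcal X$, obtain $b\ne0$ with $\langle b,u-x\rangle\le0$ for all $u\in\mathcal X$. Set $z=A^\top b/\|A^\top b\|$ and call Update$(sz,z)$.
> 2. Run Block$(m,sA)$.
> 3. **Gradient update.** If the block returns $(z,\theta)$, call Update$(\eta A^\top\theta,z)$.

The convex hull of the $2d$ test points contains $m+sA\mathbb B$, so step 2 is valid.

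**Theorem 10 (Efficient static learner).** For every integer $B\in[1,T]$, Algorithm 3 makes fewer than $2\lceil T/B\rceil$ switches, and for every fixed comparator
$$
\mathbb E\,\mathcal R_T\le O\big(d^4\log^2(DT/r)\big)\,GDB+GD\lceil T/B\rceil .
$$
It stores $O(d^2)$ numbers and uses $O(dT)+\lceil T/B\rceil\,\mathrm{poly}(d,\log(DT/r))$ real-arithmetic operations and oracle calls. Tuning as in Corollary 8 gives
$$
\mathbb E\,\mathcal R^{\mathbf 1}_T=O\big(d^2\log(DT/r)\sqrt{GD(\lambda+GD)T}\big).
$$

*Proof sketch.* The rank-one change of $A$ makes the increment of a comparator potential at most a tilted linearization plus a second-order term. The decrease of $\log|\det A|$ pays for the curvature, and Lemma 1 pays for the second-order term. Cuts and resets do not increase the combined potential. The full proof is in Appendix D. ∎

**Remark (Noisy gradients).** Theorems 7 and 10 also hold if each observation is a conditionally unbiased estimate of $\nabla f_t(x_t)$ with norm at most $G$. The exploit step has the same mean and the same length bound, and all first-order terms are linear in $\theta$. In normalized units, the second moment paid by the outer learner grows from $\nu$ to at most $\nu+1/(2B)$. The term $GD\lceil T/B\rceil$ absorbs this increase.

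## 5 Related work

**Lazy OCO.** Randomized low-switching algorithms for linear losses and experts go back to [4, 5]. They were extended to convex losses with full information in [7–9]. The bound $\tilde O(\sqrt T+\sqrt d\,T/S)$ of [10] needs no smoothness and depends on $d$ more mildly than ours, but the algorithm samples from the Gibbs measure of the entire cumulative loss. The static lower bound $\Omega(T/S)$ is from [8]. Gradient methods with random update times appear in [12, 13]; they do not reach the $T/S$ trade-off. For finite action sets, the interaction between feedback and switching costs is studied in [6, 23].

**Moving comparators.** The closest work is [1], whose performance criterion we adopt. Besides the path-length bound quoted above, it gives an efficient, parameter-free and nearly optimal algorithm for piecewise-constant comparators, with full information and smooth losses. Unbiased sequences that rarely change are used in [14] to approximate the comparator. Our exploit step is a jump of that kind, taken by the learner.

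**Sources of the techniques.** The tree update combines fixed share [18] with hierarchical exponential weights, as in algorithmic chaining [19] and entropic algorithms for metrical task systems [20]. Reweighted lower bounds that register curvature, and restarts justified by negative regret, come from bandit convex optimization [15–17]. The matrix update in Algorithm 3 resembles Shor's space dilation [21], and its cuts are shallow cuts as in the ellipsoid method. The cancellation based on Lemma 1 and the multiscale surrogate of Lemmas 5 and 6 are, as far as we know, new.

# Appendix

**Contents.** Appendix A treats the block routine, Appendix B the lower bound, Appendix C the multiscale learner, and Appendix D the static learner.

## A Proofs for the block routine

We begin with three estimates for convex functions on the ball. Throughout, $z$ is uniform on $\mathbb B$.

**Lemma 11.** Let $\phi\ge0$ be convex and Lipschitz on $\mathbb B$, with $\phi(0)=0$. Put $k=\mathbb E\langle\nabla\phi(z),z\rangle$. Then:

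(i) $\mathbb E\phi(z)\le k$.

(ii) $\phi(v)\le3k$ whenever $\|v\|\le\epsilon$.

(iii) $\mathbb E\|\nabla\phi(z)\|\le k/\epsilon$.

*Proof.* (i) Convexity gives $\phi(z)\le\langle\nabla\phi(z),z\rangle$.

(ii) By Jensen's inequality, $\phi(v)$ is at most the average of $\phi$ over $v+(1-\epsilon)\mathbb B\subseteq\mathbb B$. Since $\phi\ge0$, this average is at most $(1-\epsilon)^{-d}\,\mathbb E\phi\le(1+1/d)^dk\le3k$.

(iii) The total variation of a nonnegative convex function on a segment is at most the sum of its endpoint values. Integrating over the chords parallel to a unit vector $v$ gives
$$
\int_{\mathbb B}|\langle\nabla\phi,v\rangle|\le\int_{\partial\mathbb B}\phi(x)\,|\langle x,v\rangle|\,dx .
$$
Averaging over $v$ yields $\int_{\mathbb B}\|\nabla\phi\|\le\int_{\partial\mathbb B}\phi$. By the divergence theorem, the right side equals $\int_{\mathbb B}\big(d\,\phi(x)+\langle\nabla\phi(x),x\rangle\big)dx$. Divide by the volume of $\mathbb B$ and apply (i). ∎

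### A.1 Proof of Lemma 1

Put $g_t=\nabla f_t(m)$ and $\bar g=\nabla F(m)$, and define
$$
\phi_t(z)=f_t(m+Cz)-f_t(m)-\langle g_t,Cz\rangle,\qquad \phi=B^{-1}\sum_{t\in I}\phi_t .
$$
Lemma 11 applies to all these functions. Almost everywhere, $\nabla\phi(z)=C^\top(\theta-\bar g)$. Since $\mathbb Ez=0$, the quantity $k$ for $\phi$ equals $\kappa$, and it is the average of the quantities $k_t$ for the $\phi_t$.

In the explore mode, the expected average loss is $F(m)+\mathbb E\phi\le F(m)+\kappa$.

In the exploit mode, the displacement $-\epsilon|C|g_\tau$ equals $Cv$ for some $\|v\|\le\epsilon$. By Lemma 11(ii),
$$
f_t(x_t)\le f_t(m)+3k_t-\epsilon\,\mathbf 1\{\tau<t\}\,g_t^\top|C|g_\tau .
$$
Average over $t$ and $\tau$, and use
$$
2\sum_{\tau<t}g_t^\top|C|g_\tau=B^2\|\bar g\|_{|C|}^2-\sum_t\|g_t\|^2_{|C|}\ge B^2\|\bar g\|_{|C|}^2-\frac B2 .
$$
The expected average loss is then at most $F(m)+3\kappa-\frac\epsilon2\|\bar g\|_{|C|}^2+\frac1{8B}$.

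It remains to replace $\bar g$ by $\theta$. We have $\|v\|_{|C|}^2\le\|v\|\,\|C^\top v\|$ and $\|\theta-\bar g\|\le2$. Lemma 11(iii) therefore gives
$$
\nu\le2\|\bar g\|^2_{|C|}+4\,\mathbb E\|\nabla\phi\|\le2\|\bar g\|_{|C|}^2+4\kappa/\epsilon .
$$
So the exploit mode costs at most $F(m)+4\kappa-\epsilon\nu/4+1/(8B)$. Average the two modes, using $\kappa\ge0$ and $\epsilon\ge1/(2d)$. ∎

### A.2 Proof of Lemma 2

With $\phi$ as above, $M=\mathbb E[\nabla\phi(z)z^\top]$, whose trace is $\kappa$.

For an antisymmetric matrix $Q$, rotation invariance shows that $\mathbb E\phi(e^{\alpha Q}z)$ does not depend on $\alpha$. Since $\phi$ is Lipschitz, we may differentiate at $\alpha=0$ under the expectation, obtaining $\mathbb E\langle\nabla\phi(z),Qz\rangle=0$. Thus $M$ is orthogonal to every antisymmetric matrix, and so it is symmetric.

For a unit vector $v$, we have $v^\top Mv=\mathbb E[\partial_v\phi(z)\langle v,z\rangle]$. Along each chord parallel to $v$, the derivative $\partial_v\phi$ is nondecreasing and $\langle v,z\rangle$ is symmetric about zero. Hence $v^\top Mv\ge0$.

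Finally, let $x=m+Cz$ and $E(z)=F(m)-F(x)+\langle\theta,x-m\rangle$. Convexity gives $E\ge0$, and Jensen's inequality gives $\mathbb E_zE\le\kappa$. The subgradient inequality at $x$ reads
$$
\langle\theta,u-m\rangle\le F(u)-F(m)+E(z).
$$
Multiply by $1+\langle q,z\rangle$, which lies in $[0,2]$ and has mean one, and take expectations. ∎

## B Lower bound

*Proof of Proposition 9.* Let $k=\lceil T/P\rceil$, so that $2\le k\le\min\{T,2T/P\}$. Start from $u_1=0$ and let $u_t$ travel back and forth across $[0,1]$ in steps of $1/k$. Set $f_t(x)=|x-u_t|$. The comparator has loss zero and path length at most $P$.

Put $L=\min\{k,\lfloor T/(4S)\rfloor\}\ge2$. The horizon contains at least $T/(2L)\ge2S$ disjoint windows of $L$ rounds. In expectation, the learner is constant on at least $T/(4L)$ of them.

Each window contains at most one turning point of $u_t$, so it contains a monotone stretch of $n\ge(L+1)/2$ rounds, with $n\ge2$. On that stretch, a constant action loses at least $\lfloor n^2/4\rfloor/k\ge L^2/(20k)$. The expected regret is therefore at least $TL/(80k)$, and $L/k\ge\min\{1,P/(16S)\}$. ∎

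## C Proofs for the multiscale learner

Telescoping $H$ along the path from the root to a leaf $w$ gives
$$
\mathcal L(h)-h(w)=\sum_{j=1}^J\frac{\rho_{j-1}}\eta\log\frac{\pi^h(c_j(w))}{\pi(c_j(w))}. \tag{4}
$$

### C.1 Proof of Lemma 3

Define
$$
U_n(w)=\sum_{j=1}^J\frac{\rho_{j-1}}\eta\log\frac1{\pi_n(c_j(w))}.
$$
By (1), each logarithm lies in $[0,K]$. Also, $\log\pi_n^{h_n}\le\log\pi_{n+1}+1/N$ and $\sum_j\rho_{j-1}\le2\sqrt d$. Hence (4) implies
$$
\mathcal L_n(h_n)-h_n(w_n)\le U_n(w_n)-U_{n+1}(w_n)+\frac{2\sqrt d}{\eta N}.
$$
Summing over $n$, we obtain on every run
$$
\sum_n\big(\mathcal L_n(h_n)-h_n(w_n)\big)\le\frac{2\sqrt d(K+1)}\eta+\frac K\eta\sum_{n=2}^N\sum_{j=1}^J\rho_{j-1}\mathbf 1\{c_j(\bar u_n)\ne c_j(\bar u_{n-1})\}.
$$
The right side depends only on the shift $\omega$. The level-$j$ grid separates two points $u,u'$ with probability at most $2^j\|u-u'\|_1\le2^j\sqrt d\,\|u-u'\|$. Each summand therefore has expectation at most $2d\|\bar u_n-\bar u_{n-1}\|$. Since $K\ge1$, the lemma follows. ∎

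### C.2 Proof of Lemma 4

Each step of the recursion defining $H$ is concave and nondecreasing in its arguments. So $\mathcal L$ is concave and $\Gamma$ is convex.

Let $\mu^h$ be the leaf distribution induced by $\pi^h$. Averaging (4) over $w\sim\mu^h$ produces a nonnegative combination of relative entropies. Hence $\mathcal L(h)\ge\mathbb E_{\mu^h}h$.

If $c'$ is a child of a level-$j$ cell $c$, then $H(c)$ and $H(c')$ both lie between the minimum and the maximum of $h$ on $c$. For $a$-regular $h$, this gives $|\log(\pi^h(c')/\pi(c'))|\le\eta a$. Thus $|\log(\mu^h/\mu)|\le\eta aJ\le1$, and so $|\mu^h/\mu-1|\le2\eta aJ$. We conclude that
$$
\Gamma(h)\le\mathbb E_\mu h-\mathbb E_{\mu^h}h\le2\eta aJ\,\mathbb E_\mu|h|. \qquad\blacksquare
$$

### C.3 Proof of Lemma 5

Since $\|\Delta^j\|\le\sigma^j$, we have $\|q^j\|\le2$ and $\|q\|\le1$.

**(a)** Averaging the upper bound in (2) over a standard Gaussian $v$ gives $\mathbb E_\mu\|y\|\le\sqrt{\pi/2}\,d\le2d$. By Jensen's inequality, $\mathbb E_\mu\sigma^j\le1+4d\le5d$.

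The vector $q^j$ is determined by $c_j(w)$ and has mean zero given $c_{j-1}(w)$. The same is true of $\Delta^j$. Consequently,
$$
\mathbb E_\mu[q^jy^\top]=\mathbb E_\mu[q^j(\Delta^j)^\top]=\mathbb E_\mu\big[\Delta^j(\Delta^j)^\top/\sigma^j\big],
$$
which is symmetric. For a unit vector $v$, the lower bound in (2) and the Cauchy–Schwarz inequality give
$$
1\le\Big(\sum_j\mathbb E_\mu|\langle v,\Delta^j\rangle|\Big)^2\le5dJ\sum_j\mathbb E_\mu\frac{\langle v,\Delta^j\rangle^2}{\sigma^j}=10dJ^2\;v^\top\mathbb E_\mu[qy^\top]\,v .
$$
This proves (a), because $5s=1/(10dJ^2)$.

**(b)** The points $w$, $m+Ay^j$ and $m+Ay^{j-1}$ all lie in the convex cell $c_{j-1}(w)$. Hence
$$
\|A(y-y^{j-1})\|\le\rho_{j-1},\qquad \frac{\|A\Delta^j\|}{\sigma^j}\le\frac{\rho_{j-1}}{1+\|y^{j-1}\|}.
$$
The last bound is constant on $c_{j-1}(w)$, so it also holds for the conditional mean. Therefore $\|Aq^j\|\le2\rho_{j-1}/(1+\|y^{j-1}\|)$.

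Fix a level-$l$ cell and put $\delta=\min\{\delta_i,\delta_k\}$. If $j\le l$, then $q^j$ is constant on the cell, and $\delta_ky_k=w_k-m_k$ oscillates by at most $\rho_l$. So $\delta q_i^jy_k$ oscillates by at most $2\rho_l$. If $j>l$, then
$$
|\delta q^j_iy_k|\le\|Aq^j\|\,\|y^{j-1}\|+\|q^j\|\,\|A(y-y^{j-1})\|\le4\rho_{j-1}\le4\rho_l ,
$$
so the oscillation is at most $8\rho_l$. Sum over $j$ and divide by $2J$. ∎

### C.4 Proof of Lemma 6

**(a)** For a fixed leaf $w$, the vectors $q=q(w)$ and $y=y(w)$ do not depend on $z$. Since $w-m=Cy/s$,
$$
\mathbb E_z\big[\langle q,z\rangle\langle\theta,w-m\rangle\big]=q^\top M^\top y/s=\mathbb E_z\big[q^\top\widehat My\big].
$$
Thus $\mathbb E_zh(w)=\mathbb E_z[(1+\langle q,z\rangle)\langle\theta,w-m\rangle]$, and Lemma 2 applies.

**(b)** The first term of (3) has mean zero under $\mu$. Since $M\succeq0$, Lemma 5(a) gives
$$
\mathbb E_z\mathbb E_\mu h=\operatorname{tr}\big(M\,\mathbb E_\mu[yq^\top]\big)/s\ge5\kappa .
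$$
To bound the gap, fix $z$ and write $h=\sum_k\theta_k\varphi_k$, where
$$
\varphi_k=\delta_ky_k+\sum_{i\le k}z_i\,\delta_kq_iy_k+\sum_{i<k}z_i\,\delta_kq_ky_i .
$$
In both sums, $\delta_k=\min\{\delta_i,\delta_k\}$. By Lemma 5(b), $\varphi_k$ is regular with constant $1+8\|z\|_1\le9\sqrt d$. Moreover,
$$
|\varphi_k|\le\delta_k\Big(2|y_k|+\Big|\sum_{i<k}z_iy_i\Big|\Big),
$$
so (2) gives $\mathbb E_\mu|\varphi_k|\le3\sqrt d\,\delta_k$.

Because $|\theta_k|\le1$ and $9d^{3/2}\eta J\le1$, Lemma 4 applies to each function $d\,\theta_k\varphi_k$. Using convexity of $\Gamma$,
$$
\Gamma(h)\le\frac1d\sum_k\Gamma(d\,\theta_k\varphi_k)
\le\frac1d\sum_k2\eta J\cdot9d^{3/2}|\theta_k|\cdot3d^{3/2}|\theta_k|\delta_k
=54\,\eta Jd^2\,\theta^\top A\theta .
$$
Since $\mathbb E_z[\theta^\top A\theta]=\nu/s$, our choice of $\eta$ gives $\mathbb E_z\Gamma(h)\le\nu/(16d)$. Now use $\mathcal L(h)=\mathbb E_\mu h-\Gamma(h)$. ∎

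## D Proofs for the static learner

For a state $(m,A,p)$ and a point $u\in\mathcal X$, define
$$
y=A^{-1}(u-m),\qquad v=y-24p,\qquad \psi=\sqrt{1+\|v\|^2},
$$
$$
\Psi(u)=\psi+\langle p,v\rangle+12\|p\|^2,\qquad V=-\log|\det A|,\qquad \Phi(u)=\Psi(u)-\gamma V .
$$
In the initial state, $\Phi(u)\le\sqrt2$. Primes denote values after an update but before any reset.

**Lemma 12 (One update).** Suppose $\|p\|\le1/2$, $\|z\|\le1$ and $\|a\|\le1/400$. Let $q=\frac12(v/\psi+p)$, which lies in $\mathbb B$ and does not depend on $(a,z)$. Then Update$(a,z)$ satisfies
$$
\Psi'-\Psi\le(1+\langle q,z\rangle)\langle a,y\rangle+3000\|a\|^2,
$$
$$
\tfrac12\langle a,z\rangle-201d\|a\|^2\le V'-V\le\|a\| .
$$

*Proof.* Let $R=(1-200\|a\|^2)I+\frac12za^\top$. Then $y'=Ry+24a$, and hence $v'=v+\xi$ with
$$
\xi=\tfrac12\langle a,y\rangle z-200\|a\|^2y,\qquad \|\xi\|\le\|a\|\,\|y\|\le13\psi\|a\| .
$$
Concavity of the square root gives $\psi'\le\psi+\langle v,\xi\rangle/\psi+\|\xi\|^2/(2\psi)$. Expanding the remaining terms of $\Psi'$,
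$$
\begin{aligned}
\Psi'-\Psi&\le\langle a,y\rangle+2\langle q,\xi\rangle+\frac{\|\xi\|^2}{2\psi}+\langle a,\xi\rangle+12\|a\|^2\\
&\le(1+\langle q,z\rangle)\langle a,y\rangle+\big(100\psi+12-400\langle q,y\rangle\big)\|a\|^2 .
\end{aligned}
$$
Moreover,
$$
2\langle q,y\rangle=\langle v/\psi+p,\ v+24p\rangle\ge(\psi-1)-\psi/2-12=\psi/2-13 .
$$
So the coefficient of $\|a\|^2$ is at most $2612$, which proves the first claim.

For the second, $V'-V=\log\det R=(d-1)\log(1+\alpha)+\log(1+\beta)$, where $\alpha=-200\|a\|^2$ and $\beta=\alpha+\frac12\langle a,z\rangle$. Both numbers have absolute value at most $\|a\|$. Apply $x-x^2\le\log(1+x)\le x$, valid for $|x|\le1/2$. ∎

### D.1 Proof of Theorem 10

Our parameters satisfy $\gamma d\le1$, $ds\le10^{-5}$ and $\eta\le s^2$. Before every update, $\|p\|\le1/2$.

**Step 1: Cuts.** In a cut, the separating inequality gives $\langle z,y\rangle\le s\sqrt d$ for every $u\in\mathcal X$. Lemma 12 with $a=sz$ yields
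$$
\Psi'-\Psi\le3002\sqrt d\,s^2\le\gamma s/4,\qquad V'-V\ge s/4 .
$$
Thus a cut does not increase $\Phi(u)$ for any $u\in\mathcal X$.

**Step 2: Gradient updates, pathwise.** Here $m\in\mathcal X$ and $a=(\eta/s)C^\top\theta$ with $C=sA$. So $\|a\|\le s$ and $\langle a,y\rangle=\eta\langle\theta,u-m\rangle\le\eta$. Lemma 12 gives
$$
V'-V\ge-s,\qquad \Phi'-\Phi\le2\eta+3000s^2+s\le1 .
$$

**Step 3: The invariant $\gamma V\le1$.** It holds initially and after each reset. Suppose it holds before an update. Then $\gamma V'\le2$ by Lemma 12. At most $N$ gradient updates have occurred since the last reset, so Steps 1 and 2 give $\Phi'(u)\le\sqrt2+N$. Hence $\Psi'(u)\le N+4$ for all $u\in\mathcal X$.

Since $\|p'\|\le2/3$, we have $\|v'(u)\|\le3\Psi'(u)\le3(N+4)$. Applying this to antipodal points of a ball of radius $r$ in $\mathcal X$ gives $\|(A')^{-1}\|\le3(N+4)/r$. Therefore $V'\le d\log(3(N+4)/r)=1/\gamma$, as required. It follows that, at all times,
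$$
\Phi(u)\ge12\|p\|^2-1 . \tag{5}
$$

**Step 4: Resets and running time.** When a reset occurs, (5) gives $\Phi(u)>2$, while the value after the reset is at most $\sqrt2$. So resets decrease $\Phi$.

Call the time between consecutive resets a phase. Cuts do not increase $\Phi$, so every completed phase contains a gradient update, and there are at most $N+1$ phases. Within a phase, $V$ starts at $0$ and stays at most $1/\gamma$. Each cut raises it by at least $s/4$, and each gradient update lowers it by at most $s$. The total number of cuts is therefore at most
$$
\frac{4(N+1)}{s\gamma}+4N=N\,\mathrm{poly}\big(d,\log(N/r)\big).
$$
Each update takes $O(d^2)$ operations by the Sherman–Morrison formula, and each feasibility test takes $2d$ oracle calls. Algorithm 1 takes $O(d)$ operations per round and one $d\times d$ matrix square root per block. This proves the claims on time and memory.

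**Step 5: Expected drift.** Fix the comparator $u$ and condition on the state at the call to Block. The vector $q$ of Lemma 12 is then fixed. In the explore mode,
$$
\mathbb E_z\langle a,z\rangle=\eta\kappa/s,\qquad \mathbb E_z\|a\|^2\le\eta^2\nu/s^2,
$$
where the inequality uses $|C|^2\preceq|C|$. Lemmas 12 and 2 give
$$
\mathbb E_z[\Phi'-\Phi]\le\eta\big(F(u)-F(m)+2\kappa\big)-\frac{\gamma\eta}{2s}\kappa+3201\frac{\eta^2}{s^2}\nu .
$$
Since $\gamma/(2s)\ge5$ and $3201\eta/s^2\le1/(16d)$, Lemma 1 implies
$$
\mathbb E_z[\Phi'-\Phi]\le-\eta\Big(F(m)+3\kappa-\frac\nu{16d}-F(u)\Big)\le-\eta\Big(\ell-F(u)-\frac1{16B}\Big).
$$

A block explores with probability $1/2$ and otherwise leaves the state unchanged. Cuts and resets do not increase $\Phi$. Initially $\Phi\le\sqrt2$, and by (5) always $\Phi\ge-1$. Summing over blocks gives
$$
\frac\eta2\sum_{n=1}^N\mathbb E\Big[\ell_n-F_n(u)-\frac1{16B}\Big]\le1+\sqrt2 .
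$$
Hence $\mathbb E\,\mathcal R_T\le5B/\eta+N/16$, where $1/\eta=O(d^4\log^2(N/r))$. Restoring $G$ and $D$ completes the proof. ∎
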